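# Measuring Feature-Label Dependence in All Metric Spaces Requires Distance Statistics of Unbounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dependence measures, including the distance correlation, the ball covariance and the label projection correlation, are determined by the labels and mutual distances of a fixed number of observations. Each is known to characterize independence only under conditions on the feature space or the distribution. In this paper, we prove that no measure of this kind works in all separable metric spaces. For every $m$, we construct a random continuous function $X$ and a balanced binary label determined by $X$, such that the uniform distances among $m$ observations are exactly independent of their labels. The key lemma also implies Enflo's negative solution of the approximation problem for Banach spaces. Moreover, distances to a single sample point characterize independence in $L^q$, $1\le q<\infty$, if and only if $q\le2$. In particular, for every $q>2$ the ball covariance can vanish under complete dependence. Finally, we give a version of the label projection correlation with unbounded order. It characterizes independence in every complete separable metric space and has a root-$n$ consistent estimator without moment conditions.

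**Keywords**: Independence measure, Projection correlation, Categorical variable, Metric space, Approximation property

# 1. Introduction

A general-purpose dependence measure should vanish exactly when the variables are independent, and it should need few assumptions to do so. The distance correlation (Székely et al. 2007) has this property for Euclidean vectors with finite means. The Hilbert-Schmidt independence criterion (Gretton et al. 2005) trades the moment condition for the choice of a kernel, and the projection correlation (Zhu et al. 2017) needs neither. For a feature and a categorical label, the corresponding measures are the Gini distance correlation (Dang et al. 2021), its kernel version (Zhang et al. 2021) and the label projection correlation (Liu and Shang 2025). The last one removes all conditions on the distribution by using triangles of observations in place of pairs.

The assumption that remains is Euclidean geometry. Features are often curves, shapes or networks, which are compared through a problem-specific metric. Lyons (2013) showed that the distance covariance then requires the metric to have strong negative type. Several methods have been designed for more general spaces, such as the test of Heller et al. (2013), the ball covariance (Pan et al. 2020), metric distribution functions (Wang et al. 2024) and distance profiles (Dubey et al. 2024). Their guarantees also involve conditions on the space or the distribution; see Tan et al. (2026) for a recent comparison. Since passing from two observations to three removes the moment condition, it is natural to ask whether some larger fixed number removes the geometric conditions as well.

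Two classical results lie on either side of this question. The distances among infinitely many observations determine a metric measure space (Gromov 1999). On the other hand, Davies (1971) constructed a compact metric space with two different probability measures that agree on all balls, so distances to one point at a time are not always enough. This is the closest earlier work. In a separable Banach space the values on all balls do determine a measure (Preiss and Tišer 1991), but a statistic based on mutual distances only sees balls centred in the support. A different limitation of finite-order measures, caused by the data processing inequality, was obtained by Kong (2026).

In this paper, we show that no fixed number of observations suffices. For every $m$ there is a label that is a function of the feature, and yet the distance matrix of $m$ observations is independent of their labels. The result covers all kernels and all ways of combining them, and it already holds in the single space $C[0,1]$. Davies's construction is built from finite graphs, and a trace identity shows that no finite graph can play the same role for two points at a time. We overcome this obstruction with an infinite graph, whose existence implies the theorem of Enflo (1973). For methods that use distances to one point at a time, we find the exact boundary among the Lebesgue spaces, which is $q=2$. We then show that a label projection correlation of unbounded order works in every complete separable metric space.

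The paper has the following structure. Section 2 defines the order of a dependence measure and states the main results. Section 3 applies them to specific spaces and methods. Section 4 concludes, and all proofs are collected in the Appendix.

# 2. The Order of a Dependence Measure

## *2.1 Motivation*

Let $X$ take values in a complete separable metric space $(\mathcal X,d)$, with law $\mu$ and support $\mathcal S$. Let $Y$ be a label with a fixed number $K\ge2$ of classes. We write $p_k=P(Y=k)>0$, and $\mu_k$ for the law of $X$ given $Y=k$. The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $\mathbf d_m=(d(X_i,X_j))_{i,j\le m}$.

For $\mathcal X=\mathbb R^p$, let $a_{123}$ be the angle at $X_3$ in the triangle $X_1X_2X_3$. With suitable conventions for ties, the label projection correlation of Liu and Shang (2025) is

$$LPC(X,Y)=\frac{E(a_{123})-\sum_{k=1}^Kp_kE(a_{123}\mid Y_1=Y_2=k)}{E(a_{123})+\pi P(X_1=X_2)}. \tag{1}$$

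By the law of cosines, Eq.(1) depends only on the joint law of $\mathbf d_3$ and three labels. This suggests the following definition.

***Definition 1.*** *A dependence measure has order $m$ if its value is determined by the joint law of $(\mathbf d_m,Y_1,\dots,Y_m)$.*

No linearity or continuity is required. The definition includes the mean of any U-statistic of order $m$ in distances and labels, ratios of such means, bandwidths chosen as quantiles of distances, and suprema over bandwidths. A second notion counts the reference points from which the feature is viewed.

***Definition 2.*** *The pair $(X,Y)$ is $r$-anchor independent if $Y$ is independent of $(d(X,z_1),\dots,d(X,z_r))$ for all anchors $z_1,\dots,z_r\in\mathcal S$.*

## *2.2 Dependence That Is Invisible at a Finite Order*

Write $\|\cdot\|$ for the total variation norm of a signed measure, and $u_M$ for the uniform distribution on a finite set $M$. The first lemma is the main step. It gives a graph on which a signed measure, although close to a uniform distribution on vertices with loops, looks like an isolated point from any $r$ vertices.

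***Lemma 1.*** *Let $r\ge1$ and $\varepsilon>0$. There are a countable set $V$, a symmetric function $A:V\times V\to\{0,1\}$, a nonempty finite set $M\subset V$ with $A(x,x)=1$ for $x\in M$, and a signed measure $w$ on $V$ with $\|w-u_M\|\le\varepsilon$, such that*

$$\sum_{x\in V}w(x)F\big(A(z_1,x),\dots,A(z_r,x)\big)=F(0,\dots,0) \tag{2}$$

*for all $z_1,\dots,z_r\in V$ and all $F:\{0,1\}^r\to\mathbb R$.*

Following the scheme of Davies (1971), we stack such graphs at decreasing scales. Let $(V_j,A_j,M_j,w_j)$, $j\ge1$, have the properties in Lemma 1 with a common $r$ and with errors $\varepsilon_j$ satisfying $\sum_j\varepsilon_j\le\varepsilon$. Let $\Omega$ be the set of sequences $x\in\prod_jV_j$ such that $x_j\in M_j$ for all large $j$.

Fix $0<\eta\le1/2$. For a word $v=(x_1,\dots,x_j)$, let $h(v)$ be the number of $i\le j$ with $x_i\notin M_i$. Starting from $\rho(\emptyset)=1$, define for $a\in V_{j+1}$

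$$\Delta(v)=\eta\,2^{-h(v)}\rho(v),\qquad \rho(va)=\rho(v)-\Delta(v)A_{j+1}(a,a). \tag{3}$$

Put $D(x,x)=0$. If $x\ne x'$ and their longest common prefix $v=x\wedge x'$ has length $j$, put

$$D(x,x')=\rho(v)-\Delta(v)A_{j+1}(x_{j+1},x'_{j+1}). \tag{4}$$

***Lemma 2.*** *$(\Omega,D)$ is a separable metric space of diameter at most one. It carries a signed Borel measure $\omega$ with $\|\omega\|\le e^{\varepsilon}$ such that*

$$\int F\big(D(z_1,x),\dots,D(z_r,x)\big)\,d\omega(x)=F(1,\dots,1) \tag{5}$$

*for all $z_1,\dots,z_r\in\Omega$ and all bounded Borel functions $F$.*

Thus $\omega$ is nearly a probability measure, but any $r$ points of $\Omega$ see its whole mass at distance one. Theorem 1 uses copies of this space to hide a label.

***Theorem 1.*** *Let $r\ge1$ and $\varepsilon>0$. There are a bounded complete separable metric space $\mathcal X$, a feature $X\in\mathcal X$ and a label $Y$ uniform on $\{-1,1\}$ with the following properties.*

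(1) *$Y$ is almost surely a Borel function of $X$.*

(2) *$(X,Y)$ is $r$-anchor independent.*

(3) *There are $r+1$ anchors in $\mathcal S$ whose distances to $X$ predict $Y$ with error probability at most $\varepsilon$.*

(4) *For $m\le r+1$, the matrix $\mathbf d_m$ is independent of $(Y_1,\dots,Y_m)$.*

*Consequently, no dependence measure of finite order vanishes exactly under independence in all complete separable metric spaces.*

Parts (2) and (3) show that every additional anchor detects strictly more dependence.

## *2.3 One-anchor Measures in $L^q$*

Several of the methods in Section 1 compare the classes through the distance to a single point, and then average over that point. Theorem 2 determines the Lebesgue spaces in which this is enough. Its first part is a standard consequence of the embedding of Schoenberg (1938), and its second part shows that the range of that argument is sharp.

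***Theorem 2.*** *Let $\mathcal X=L^q[0,1]$ with its usual distance.*

(1) *If $1\le q\le2$, every $1$-anchor independent pair $(X,Y)$ is independent.*

(2) *If $2<q<\infty$, there is a $1$-anchor independent pair in which $X$ is bounded, $Y$ is uniform on $\{-1,1\}$, and $Y$ is almost surely a Borel function of $X$.*

## *2.4 Anchored Label Projection Correlation*

By Theorem 1, a universal measure based on distances must have unbounded order. The earth mover's correlation (Móri and Székely 2020) is one such measure. Here we obtain another by applying the label projection correlation to the distances from a random number of anchors, an idea that goes back to the reconstruction theorem of Gromov (1999).

Let $P(R=r)=2^{-r}$ for $r\ge1$. Given $R$, let $\boldsymbol\alpha$ be uniform on the unit sphere of $\mathbb R^R$. Independently, let $Z_0,Z_1,\dots$ be a sample from $\mu$. Define the random set

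$$H=\Big\{x:\sum_{i=1}^R\alpha_id(x,Z_i)\le\sum_{i=1}^R\alpha_id(Z_0,Z_i)\Big\}$$

and the anchored label projection correlation

$$ALPC(X,Y)=\frac{E\sum_{k=1}^Kp_k\big(\mu_k(H)-\mu(H)\big)^2}{E\big[\mu(H)(1-\mu(H))\big]}. \tag{6}$$

The denominator vanishes only if $X$ is constant, in which case we set $ALPC(X,Y)=0$. The estimator $\widehat{ALPC}_n(X,Y)$ is Eq.(6) evaluated at the empirical distribution of $n\ge2$ observations.

***Theorem 3.*** *In every complete separable metric space, and for every distribution of $(X,Y)$, the following hold.*

(1) *$0\le ALPC(X,Y)\le1$, and its value is unchanged by isometries and by rescaling $d$.*

(2) *$ALPC(X,Y)=0$ if and only if $X$ and $Y$ are independent.*

(3) *$\widehat{ALPC}_n(X,Y)-ALPC(X,Y)=O_p(n^{-1/2})$. Under independence, $E\,\widehat{ALPC}_n(X,Y)\le(K-1)/(n-1)$.*

By Markov's inequality, rejecting when the estimator exceeds $(K-1)/\{\alpha(n-1)\}$ gives a test of level $\alpha$. This test is consistent against every fixed alternative.

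## *2.5 Asymptotic Analysis*

A statistic could have its null expectation under an alternative and still reveal the dependence through its fluctuations. Doubling the number of anchors excludes this.

***Theorem 4.*** *Let $m\ge2$, let $(X,Y)$ be $2(m-1)$-anchor independent, and let $Y'$ be a copy of $Y$ independent of $X$. Let $U_n$ and $U_n'$ be the U-statistics computed from samples of $(X,Y)$ and $(X,Y')$ with the same symmetric kernel $\psi(\mathbf d_m,Y_1,\dots,Y_m)$. Suppose that $\psi$ has finite positive variance under independence, and let $\ell$ be the order of its first nonzero Hoeffding component of positive order.*

(1) *$EU_n=EU_n'$ and $Var(U_n)=Var(U_n')$ for every $n\ge m$.*

(2) *$n^{\ell/2}(U_n-EU_n)$ and $n^{\ell/2}(U_n'-EU_n')$ have the same nondegenerate limit distribution. This holds jointly for finitely many kernels.*

Take the pair in Theorem 1 with $r=2(m-1)$. A test that compares such a statistic with a quantile of its null limit then has asymptotic power equal to its level, although the feature determines the label.

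# 3. Examples

***Example 1. Curves and persistence diagrams***

Every separable metric space embeds isometrically in $C[0,1]$ with the uniform distance (Banach 1932). Every bounded separable metric space embeds isometrically in the space of countable persistence diagrams with the bottleneck distance (Bubenik and Wagner 2020). Each of these two spaces therefore contains the pairs of Theorem 1 for all $r$, and in neither of them does a measure of finite order characterize independence. This conclusion concerns methods that use only the given metric. It does not apply to methods that also use, for instance, the values of the curves.

***Example 2. Ball covariance in $L^q$***

Give the labels the discrete metric. The ball covariance is a weighted integral of squares of the quantities

$$P\big(d(X,z)\le t,\ Y\in B\big)-P\big(d(X,z)\le t\big)P(Y\in B),$$

where $z\in\mathcal S$ and $B$ is a set of labels. All of them vanish under $1$-anchor independence. Hence the ball covariance is zero for the completely dependent pair of Theorem 2(2), for every choice of weights. The two classes also have the same distance profile at every point of $\mathcal S$. Since $d(X_1,X_2)$ is independent of $(Y_1,Y_2)$, the Gini distance correlation vanishes as well, and so does its kernel version for every radial kernel and bandwidth.

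***Example 3. The approximation problem***

Take $r=2$ and $\varepsilon<1$ in Lemma 1, and put $B_{xz}=w(x)A(x,z)$. Eq.(2) with $F(a,b)=ab$ gives

$$B^2=0,\qquad \operatorname{tr}B=\sum_xw(x)A(x,x)\ge1-\varepsilon>0. \tag{7}$$

A finite nilpotent matrix has trace zero. So $V$ must be infinite when $r\ge2$, whereas finite graphs suffice for $r=1$.

Choose positive $\lambda_x\to\infty$ with $\sum_x\lambda_x|w(x)|<\infty$. The matrix $(\lambda_xB_{xz}/\lambda_z)$ has rows tending to zero, summable row maxima, square zero and nonzero trace. By Grothendieck's criterion (Lindenstrauss and Tzafriri 1977, Theorem 1.e.8), such a matrix exists if and only if some Banach space fails the approximation property. Thus the case $r=2$ of Lemma 1 implies the theorem of Enflo (1973).

# 4. Conclusion

This paper studies how many observations a distance-based dependence measure needs. In general separable metric spaces, and already in $C[0,1]$, no finite number is enough, even when the label is a function of the feature. One anchor is enough in $L^q$, $1\le q<\infty$, exactly when $q\le2$. With unbounded order, the label projection correlation extends to all complete separable metric spaces and remains estimable at the root-$n$ rate.

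Two questions remain open. For $r\ge2$ our spaces are bounded but not compact, and we do not know whether compact examples exist. We also do not know whether some finite number of anchors greater than one suffices in $L^q$ for $2<q<\infty$.

# Appendix

The Appendix proves Lemmas 1 and 2 and Theorems 1–4.

***The proof of Lemma 1.*** The telescoping over levels is in the spirit of Enflo (1973) and Davie (1973). The blocks are the polynomial designs of Nisan and Wigderson (1994), and the third step is a dual form of the symmetrization argument used for the OR function (Nisan and Szegedy 1994).

**A tree with blocks.** Let $s$ be a prime, to be chosen later, and put $s_g=s^{2^g}$ for $g\ge0$. Consider the infinite rooted tree in which every node of depth $g$ has $s_g^2$ children. The root has depth zero.

Fix a node $a$ of depth $g$, and let $\mathbb F$ be the field with $s_g$ elements. Index the children of $a$ by $(u,v)\in\mathbb F^2$. Each child has $s_g^4$ children. So the grandchildren of $a$ can be indexed by triples $(u,v,f_0)$, where $(u,v)$ is the parent and $f_0$ is a polynomial over $\mathbb F$ of degree at most four with zero constant term. For each polynomial $f$ of degree at most four, call

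$$\{(u,f(u),f-f(0)):u\in\mathbb F\}$$

a block at $a$. The blocks have two properties.

(B1) They partition the grandchildren of $a$, and each consists of $s_g$ nodes with distinct parents.

(B2) Two different blocks at $a$ have at most four parents in common, because two different polynomials of degree at most four agree at no more than four points.

**The graph.** For a subset $S$ of a block at $a$, let $x(a,S)$ be the finite subtree consisting of $a$, the nodes of $S$ and all their ancestors. Let $V$ be the set of these subtrees. Write $x(a)=x(a,\emptyset)$ for the path to $a$, and note that $x(a,\{c\})=x(c)$. Define

$$A(x,z)=\big(\text{the largest depth of a node in }x\cap z\big)\bmod 2.$$

Let $\tau_g$ be the uniform distribution on the paths to nodes of depth $g$. Let $M$ be the set of paths to nodes of depth one. Then $u_M=\tau_1$, and $A(x,x)=1$ on $M$.

We claim that, for any block $B$ at a node $a$ of depth $g$ and any $z=x(a',S')\in V$, the function $S\mapsto A(z,x(a,S))$ on subsets of $B$ depends on the membership of at most four elements.

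Suppose first that $a'=a$ and $S'\subset B$. By (B1), the largest depth in the intersection is $g+2$ if $S$ meets $S'$, and $g$ otherwise. These have the same parity, so the function is constant.

In every other case, at most four elements of $B$ have their parent in $z$. If $a'=a$, this is (B2). If $a'\ne a$, then $z$ contains at most one child of $a$, since only $a'$ can have two children in $z$. An element of $B$ whose parent is not in $z$ adds no node to the intersection. This proves the claim.

**Reducing the mass.** Call $G(x)=F(A(z_1,x),\dots,A(z_r,x))$ a test function. For a block $B$ at $a$ and $t\in[0,1]$, let $\pi_{B,t}$ be the law of $x(a,S)$ when $S$ contains each element of $B$ independently with probability $t$. By the claim, $\phi(t)=\int G\,d\pi_{B,t}$ is a polynomial of degree at most $4r$. Differentiating at zero gives

$$\phi'(0)=\sum_{c\in B}\big[G(x(c))-G(x(a))\big].$$

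By Lagrange interpolation, there are constants $\gamma_0,\dots,\gamma_{4r}$, depending only on $r$, such that $\phi'(0)=\sum_j\gamma_j\phi(j/4r)$ for all polynomials of degree at most $4r$. Put $C_r=\sum_j|\gamma_j|$. Let $\lambda_g$ be the average of the signed measures

$$\frac1{s_g}\sum_{j=0}^{4r}\gamma_j\,\pi_{B,\,j/4r}$$

over all blocks $B$ at all nodes of depth $g$. By (B1), for every test function $G$,

$$\int G\,d\lambda_g=\int G\,d(\tau_{g+2}-\tau_g),\qquad\|\lambda_g\|\le C_r/s_g. \tag{8}$$

**Telescoping.** Choose $s$ so large that $C_r\sum_gs_g^{-1}\le\varepsilon$, and define

$$w=\tau_1+\sum_{g=0}^\infty(-1)^{g+1}\lambda_g.$$

Then $\|w-u_M\|\le\varepsilon$. Summing Eq.(8) with these signs over $g<2N$, we obtain

$$\int G\,dw=\lim_{N\to\infty}\int G\,d(\tau_0+\tau_{2N+1}-\tau_{2N}).$$

Once $2N$ exceeds the depth of every node of $z_1,\dots,z_r$, a path of depth $2N+1$ and its initial part of depth $2N$ give the same value of $G$. The last two terms then cancel. The measure $\tau_0$ is the point mass at the subtree consisting of the root alone, where $G=F(0,\dots,0)$. This proves Eq.(2).

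□

***The proof of Lemma 2.*** Take three distinct sequences, and let $v$ be their longest common prefix. If the three next letters are distinct, all three distances lie in $[\rho(v)/2,\rho(v)]$. Otherwise exactly two of the next letters agree. Then two distances are equal and at least $\rho(v)/2$, and the third is at most $\rho(v)$. The triangle inequalities hold in both cases.

If $x$ and $x'$ differ among the first $j$ letters, then $D(x,x')\ge2^{-j}$. If not, then $D(x,x')\le\rho(x_1,\dots,x_j)$. This bound tends to zero for $x\in\Omega$, since by Eq.(3) it is eventually multiplied by a constant smaller than one at each step. Hence $D$ is a metric inducing the product topology, which is separable.

Taking $F=1$ in Eq.(2) gives $w_j(V_j)=1$, so $1\le\|w_j\|\le1+\varepsilon_j$. The set where $w_j<0$ or $x_j\notin M_j$ has $|w_j|$-mass at most $\varepsilon_j$. Let $\Pi$ be the product of the probability measures $|w_j|/\|w_j\|$. By the Borel–Cantelli lemma, $\Pi$-almost every sequence lies in $\Omega$ and has $w_j(x_j)>0$ for all large $j$. We may therefore define

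$$d\omega(x)=\prod_{j=1}^\infty\big(\|w_j\|\operatorname{sgn}w_j(x_j)\big)\,d\Pi(x).$$

Then $\|\omega\|\le e^\varepsilon$. Each factor has mean one, so by dominated convergence the first $j$ letters have the marginal $w_1\otimes\dots\otimes w_j$.

Let $D_j(z,x)$ equal $D(z,x)$ if $z$ and $x$ differ among the first $j$ letters, and $\rho(x_1,\dots,x_j)$ otherwise. It depends on $x$ only through these letters. Moreover, $D_0=1$ and $D_j\to D$ pointwise. For continuous $F$, put

$$I_j=\int F\big(D_j(z_1,x),\dots,D_j(z_r,x)\big)\,d\omega(x).$$

Fix $v=(x_1,\dots,x_j)$. If an anchor $z$ does not begin with $v$, then $D_{j+1}(z,x)=D_j(z,x)$. If it does, then Eq.(3) and Eq.(4) give

$$D_{j+1}(z,x)=D_j(z,x)-\Delta(v)A_{j+1}(z_{j+1},x_{j+1}),$$

whether or not $z_{j+1}=x_{j+1}$. By Eq.(2), summing over $x_{j+1}$ against $w_{j+1}$ replaces all these values of $A_{j+1}$ by zero. Hence $I_{j+1}=I_j=\dots=F(1,\dots,1)$.

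Dominated convergence now gives Eq.(5) for continuous $F$. This identifies the image of $\omega$ in $\mathbb R^r$ as a point mass, so Eq.(5) holds for bounded Borel $F$.

□

***The proof of Theorem 1.*** Construct $(\Omega,D,\omega)$ from Lemma 1, with $\varepsilon_j=2^{-j}\varepsilon$ and $\eta=1/2$. Let $T=\{0,1\}^{r+1}\times\{1,\dots,r+1\}$. For $t=(b,i)$ and $t'=(b',i')$, put

$$e(t,t')=1+\big((b_{i'}+b'_i)\bmod2\big).$$

This function is symmetric, and $e(t,t)=1$. On $T\times\Omega$, define $d((t,x),(t',x'))$ to be $D(x,x')$ if $t=t'$, and $e(t,t')$ otherwise. It is a metric, because distances within a copy of $\Omega$ are at most one, and the distance between two different copies is a constant in $\{1,2\}$. With $|b|=\sum_ib_i$, define

$$\nu=\sum_{t=(b,i)\in T}(-1)^{|b|}\,\delta_t\otimes\omega.$$

Take $r$ anchors, lying in the copies $t_1,\dots,t_r$, and let $G$ be a bounded function $F$ of the distances to them. By Eq.(5),

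$$\int G\,d\nu=\sum_{t=(b,i)\in T}(-1)^{|b|}F\big(e(t_1,t),\dots,e(t_r,t)\big)=0. \tag{9}$$

The last equality holds because each $e(t_l,t)$ involves only one coordinate of $b$. Some coordinate is therefore unused, and summing over it gives zero.

Let $\mathcal X$ be the completion of $T\times\Omega$. For continuous $F$, Eq.(9) extends to anchors in $\mathcal X$ by dominated convergence, and then it holds for bounded Borel $F$. Let $X$ have the law $|\nu|/\|\nu\|$, and let $Y=(d\nu/d|\nu|)(X)\in\{-1,1\}$. This gives (1). Eq.(9) says that $E[YG(X)]=0$ for every $G$. So $Y$ is uniform given any $r$ distances, which gives (2).

For (3), choose $z$ in the support of $|\omega|$, and use the anchors $((0,i),z)$ for $i=1,\dots,r+1$. A point in the copy $(b,i')$ is at distance two from the $i$-th anchor exactly when $b_i=1$. The distances thus determine $(-1)^{|b|}$. Since $\omega(\Omega)=1$, this prediction differs from $Y$ with probability

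$$\frac{\omega^-(\Omega)}{\|\omega\|}=\frac{\|\omega\|-1}{2\|\omega\|}\le\varepsilon.$$

For (4), condition on all observations except $(X_1,Y_1)$. The other $m-1\le r$ features lie in $\mathcal S$ almost surely, so by (2) the label $Y_1$ is conditionally independent of the distances from $X_1$ to them. Hence $Y_1$ is independent of $(\mathbf d_m,Y_2,\dots,Y_m)$. The same holds for every index, and (4) follows.

By (4), a measure of order $m\le r+1$ takes the same value at $(X,Y)$ as at an independent pair with the same marginals. Since $r$ is arbitrary, the last assertion follows.

□

***The proof of Theorem 2.***

(1) For $1\le q\le2$, there is a map $\varphi$ from $L^q$ into a separable Hilbert space with $|\varphi(x)-\varphi(x')|^2=\|x-x'\|_q^q$ (Schoenberg 1938). Put $\nu=\mu_k-\mu$, which is concentrated on $\mathcal S$. By assumption, $\int\exp(-\|x-z\|_q^q)\,d\nu(x)=0$ for $z\in\mathcal S$. Let $\tilde\nu$ be the image of $\nu$ under $\varphi$, multiplied by $e^{-|u|^2}$. Integrating over $z$ against $\nu$ gives

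$$0=\iint e^{2\langle u,u'\rangle}\,d\tilde\nu(u)\,d\tilde\nu(u')=\sum_{j=0}^\infty\frac{2^j}{j!}\Big|\int u^{\otimes j}\,d\tilde\nu(u)\Big|^2.$$

All moments of $\tilde\nu$ vanish. The Gaussian factor justifies expanding its characteristic function in moments, so $\tilde\nu=0$. Since $\varphi$ is a homeomorphism onto its image, $\mu_k=\mu$ for every $k$.

(2) **The pair.** We use finite graphs of the kind introduced by Davies (1971). Let $V_j$ consist of $N=2^j+1$ hubs, each with $N$ leaves of its own, and let $M_j$ be the set of leaves. Put $A_j=1$ on the diagonal, between any two hubs, and between a hub and its own leaves. Put $A_j=0$ elsewhere.

Give weight $1/(N^2-N)$ to each leaf and $-1/(N^2-N)$ to each hub. The total weight is one, and each set $\{x:A_j(z,x)=1\}$ has weight zero. So Eq.(2) holds for $r=1$, with $\varepsilon_j=2/(N-1)$.

Apply Lemma 2, with $\eta$ to be chosen below. Take two copies of $\Omega$, and put $D=1$ between them. By Eq.(5), the measure $\nu$ equal to $\omega$ on one copy and $-\omega$ on the other annihilates every bounded function of the distance to one anchor. As in the proof of Theorem 1, it defines a $1$-anchor independent pair in which $Y$ is uniform and is a function of $X$.

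It remains to embed this space, with the metric $D^{1/q}$, isometrically in $L^q[0,1]$. A separable metric space has such an embedding whenever all its finite subsets do (Bretagnolle et al. 1966). Fix a finite subset $\mathcal F$. Let $\mathcal C$ be the set of kernels $\|f(x)-f(x')\|_q^q$ on $\mathcal F$, where $f$ takes values in a finite-dimensional $\ell^q$ space. The set $\mathcal C$ is a convex cone, and we must show that $D\in\mathcal C$.

**Decomposition by scale.** Words in the two copies are regarded as different, and we set $\rho(x\wedge x')=1$ for points in different copies. For $0<t<1$, place $x$ and $x'$ in the same cell if $x=x'$ or $\rho(x\wedge x')\le t$. This is an equivalence relation. Let $J_t(x,x')$ be the indicator that they lie in different cells.

Let $\Gamma_v(x,x')$ be the indicator that $x\ne x'$, that $x\wedge x'=v$, and that their next letters are adjacent. Put $\beta_v=4\Delta(v)/\rho(v)=4\eta2^{-h(v)}$. Let $\mathcal N_t$ consist of the words $v$ with $2t\le\rho(v)\le4t$ that are longest common prefixes of two points of $\mathcal F$ in one copy. Then Eq.(4) reads

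$$D=\int_0^1Q_t\,dt,\qquad Q_t=J_t\Big(1-\sum_{v\in\mathcal N_t}\beta_v\Gamma_v\Big). \tag{10}$$

Indeed, for $v=x\wedge x'$ we have $\int J_t\,dt=\rho(v)$, and $v\in\mathcal N_t$ on an interval of length $\rho(v)/4$ on which $J_t=1$. The kernel $Q_t$ takes finitely many values as $t$ varies. It therefore suffices to prove that $Q_t\in\mathcal C$ for each $t$.

**Some members of the cone.** Fix $t$ and write $J=J_t$. For a function $g$, put $[g](x,x')=g(x)+g(x')$. For sets $U$ and $W$, write $UW$ for the indicator of $U\times W$. Let $g\ge0$ be constant on cells, let $U$ and $W$ be disjoint unions of cells, and let $0<\theta<1$. The following kernels belong to $\mathcal C$.

(i) $J[g]$. Use one coordinate for each cell, with the value $g^{1/q}$ on that cell and zero elsewhere.

(ii) $J([1_U]-2UU)$. Use $f=1_U$.

(iii) $J([1_U]+\gamma\,UU)$, where $\gamma=2^{q-1}-2$. Give the cells in $U$ independent random signs, and put $f=0$ elsewhere.

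(iv) $J([1_U+\theta^q1_W]-2UU-2\theta^qWW-\kappa(UW+WU))$, where $\kappa=1+\theta^q-(1-\theta)^q\ge\theta$. Use $f=1_U+\theta1_W$.

Since $q>2$, we have $\gamma>0$. Put $c=1+2/\gamma$. To (iv), add $2/\gamma$ times (iii) for $U$ and $2\theta^q/\gamma$ times (iii) for $W$. Dividing by $\kappa$ and adding a kernel of type (i) gives

$$J\big(c[\theta^{-1}1_U+\theta1_W]-UW-WU\big)\in\mathcal C. \tag{11}$$

For $v\in\mathcal N_t$ and a hub $a$, let $U_a$ be the set of points beginning with $va$. Let $W_a$ be the set of points beginning with $v$ followed by a leaf of $a$. These sets are unions of cells because $\rho(v)>t$. With $U=\bigcup_aU_a$ and $W=\bigcup_aW_a$, we have

$$\Gamma_v=\sum_a(U_aW_a+W_aU_a)+UU-\sum_aU_aU_a.$$

Add Eq.(11) for each pair $(U_a,W_a)$, one half of (ii) for $U$, and $1/\gamma$ times (iii) for each $U_a$. A further use of (i) gives

$$J([g_v]-\Gamma_v)\in\mathcal C,\qquad g_v=2c\theta^{-1}1_U+c\theta1_W. \tag{12}$$

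**Summing over prefixes.** Put $g=\sum_{v\in\mathcal N_t}\beta_vg_v$. Only prefixes of $x$ contribute to $g(x)$. Every vertex has a loop, so $\rho$ decreases by $\Delta(v)$ after each prefix $v$. The prefixes of $x$ in $\mathcal N_t$ therefore satisfy $\sum\Delta(v)\le4t$, and hence $\sum\beta_v\le8$. Those followed by a hub have distinct values of $h(v)$, so their $\beta_v$ sum to at most $8\eta$. Thus

$$g(x)\le8c\theta+16c\eta/\theta.$$

Choose $\theta=1/(32c)$ and $\eta=\theta/(64c)$, which depend only on $q$. Then $g\le1/2$, and by (i) and Eq.(12),

$$Q_t=J[1/2-g]+\sum_{v\in\mathcal N_t}\beta_vJ([g_v]-\Gamma_v)\in\mathcal C.$$

Eq.(10) now gives $D\in\mathcal C$.

□

***The proof of Theorem 3.*** If $X$ is not constant, then $d(X,z)$ is not constant for any $z\in\mathcal S$. The term $R=1$ then makes the denominator of Eq.(6) positive.

(1) For fixed $H$, the numerator and denominator in Eq.(6) are the between-class variance and the total variance of $I(X\in H)$. This gives the bounds. The event $X\in H$ is preserved by isometries and rescaling.

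(2) Independence makes the numerator zero. Conversely, suppose that it is zero. Given $R=r$ and $Z_1,\dots,Z_r$, the numerator is a constant multiple of the label projection covariance between $(d(X,Z_1),\dots,d(X,Z_r))$ and $Y$. For any Euclidean vector, this covariance vanishes only under independence (Liu and Shang 2025, Eq.(8) and Theorem 1(2)). Hence, for almost every sequence $(z_i)$ drawn from $\mu$, the label is independent of $(d(X,z_i))_{i\ge1}$.

Almost every such sequence is dense in $\mathcal S$. For a dense sequence, $d(x,x')=\inf_i\{d(x,z_i)+d(z_i,x')\}$ on $\mathcal S$, so the functions $d(\cdot,z_i)$ generate its Borel sets. Thus $X$ and $Y$ are independent.

(3) The case of constant $X$ is trivial. Otherwise write

$$ALPC(X,Y)=\frac{\sum_{k=1}^Km_k/p_k-m_0}{m_*-m_0},$$

where $m_k=E[(p_k\mu_k(H))^2]$, $m_0=E[\mu(H)^2]$ and $m_*=E[\mu(H)]$. Given $R=r$, each of these quantities is the mean of a $[0,1]$-valued kernel of $r+3$ observations, and its empirical version is the corresponding V-statistic.

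The mean absolute error of this V-statistic is at most $\sqrt{(r+3)/n}+(r+3)^2/n$. The first term bounds the standard deviation of the U-statistic, and the second bounds the proportion of tuples with a repeated index. The bound is trivial if $n<r+3$. Summing with weights $2^{-r}$ gives an error of order $n^{-1/2}$. The class frequencies have the same rate, and the first assertion follows.

Under independence, condition on the features and the class sizes. The labels are then uniformly permuted. For each fixed $H$, the expected between-class sum of squares is $(K'-1)/(n-1)$ times the total sum of squares, where $K'\le K$ is the number of observed classes. The empirical law of $H$ does not depend on the labels, so averaging over it proves the second assertion.

□

***The proof of Theorem 4.*** Let $P_1$ and $P_0$ be the laws of $(X,Y)$ and $(X,Y')$. Then $P_1\le P_0/\min_kp_k$. Let $\mathcal H$ be the closed span in $L^2(P_0)$ of the bounded functions

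$$F\big(y,d(x,z_1),\dots,d(x,z_{m-1})\big),\qquad z_1,\dots,z_{m-1}\in\mathcal S.$$

A product of two such functions involves at most $2(m-1)$ anchors, so it has the same mean under $P_1$ and $P_0$. The two inner products therefore agree on $\mathcal H$. Choose an orthonormal basis $e_0=1,e_1,e_2,\dots$ of $\mathcal H$. It is orthonormal under both laws.

For almost every value of any $m-1$ observations, $\psi$ belongs to $\mathcal H$ as a function of the remaining one, by truncation. It is thus fixed by the orthogonal projection onto $\mathcal H$ in each variable, and

$$\psi=\sum_{j_1,\dots,j_m}c_{j_1\dots j_m}\,e_{j_1}\otimes\dots\otimes e_{j_m}. \tag{13}$$

The series converges in $L^2(P_0^m)$, and hence also in $L^2(P_1^m)$.

Under either law, the Hoeffding component of order $l$ consists of the terms of Eq.(13) with exactly $l$ nonzero indices. The mean and variance of the U-statistic are therefore the same functions of the coefficients under both laws, which proves (1).

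By the limit theorem of Rubin and Vitale (1980), the normalized U-statistics converge jointly to series of products of Hermite polynomials in independent standard normal variables, one for each $e_j$ with $j\ge1$. The coefficients of these series are determined by those in Eq.(13). The limits coincide, which proves (2).

□
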